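# Beyond the Hardest Timestep: Tight Effective Horizon Bounds via Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Random exploration solves many deterministic reinforcement learning (RL) problems far faster than worst-case theory predicts. Laidlaw, Russell, and Dragan explain this with the *effective horizon*. When $k$ steps of lookahead with random rollouts identify optimal actions, their main theorem gives sample complexity $O(T^2A^k\max_t\kappa_t\log(TA^k))$. Here $T$ is the horizon, $A$ is the number of actions, and $\kappa_t$ is a noise-to-gap ratio at timestep $t$. One close decision can make this bound exponential in $T$. We replace the maximum over timesteps with the recursion $C_t=\min\{A^k\kappa_t+C_{t+1},\,AC_{t+1}\}$, $C_{T+1}=1$, and prove sample complexity $O(TC_1\log 2T)$. Up to constants this is never larger, and it can be exponentially smaller than even the bound given by the exact effective horizon. Nearly the same guarantee holds when the $\kappa_t$ are unknown. We also prove two lower bounds. For $k=1$, the recursion is optimal up to powers of $\log C_1$ for *every* sequence $(\kappa_t)$ whose entries exceed an absolute constant. When only $\kappa=\max_t\kappa_t$ is specified, the minimax sample complexity is $\Theta(T^2A^k\kappa\log T)$, provided $\kappa\gtrsim k^2$ and $T\gtrsim\log(A^k\kappa)$.

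## 1 Introduction

RL with random exploration is exponentially slow in the worst case, yet it often works. Laidlaw, Russell, and Dragan [1] traced many of its successes to a simple property: a short lookahead, with leaves scored by random rollouts, already points to an optimal action. Their algorithm, Greedy Over Random Policy (GORP), uses this property to fix one action at a time. The exponent in its sample complexity is the effective horizon.

Their bound on this exponent is set by the hardest decision in the episode. An environment with a thousand easy decisions and two very close ones gets the same guarantee as an environment in which every decision is close. A better analysis cannot repair this, because GORP itself can need exponentially many samples in the first environment.

Is such an environment really hard? A learner does not have to settle a close decision. It can try every action, solve the rest of the problem after each, and keep the best result. This multiplies the remaining work by $A$, however small the gap is. Each timestep therefore offers a choice between an additive cost and a multiplicative one.

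We show that making this choice optimally determines the sample complexity. The resulting exponent, which we call the *branching horizon*, is given by a one-line recursion. It yields a bound that improves the main theorem of [1] and applies to all deterministic MDPs (Theorem 4.4). The exponential gains remain when the learner does not know where the close decisions are (Theorem 4.5).

We then show that little room is left. For essentially every sequence of per-timestep difficulties, no algorithm beats the recursion by more than logarithmic factors (Theorem 5.1). In the original parameters of [1], we find the minimax sample complexity up to an absolute constant (Theorem 5.2).

## 2 Preliminaries

We use the setting of [1]: a deterministic, undiscounted MDP with a fixed start state, horizon $T$, and action set $\mathcal A=\{0,\dots,A-1\}$, where $A\ge2$. The optimal return is $J^*$. An algorithm plays whole episodes and outputs a policy between episodes. Its *sample complexity* $N$ is $T$ times the least number of episodes after which its output is optimal with probability at least $1/2$. Logarithms without a base are natural.

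A *node* at timestep $t$ is an action sequence $x\in\mathcal A^{t-1}$, and a *leaf* is a sequence in $\mathcal A^T$. A node determines a state, so we write $V^*(x)$ for the optimal value there.

Fix an exploration policy, by default the uniformly random one. A *$k$-sequence* at $x$ is an element $y\in\mathcal A^{\min\{k,T-t+1\}}$. A *rollout* of $y$ plays $x$, then $y$, and then the exploration policy. Its *return* is the total reward from timestep $t$ onward, and $Q(x,y)$ is the mean return. Applying $k-1$ steps of Q-value iteration to the exploration policy's Q-function gives
$$Q^k(x,a)=\max\{Q(x,y):y_1=a\}.$$

An action is *greedy* if it maximizes $Q^k(x,\cdot)$. A node or leaf is greedy if all of its actions are. The MDP is *$k$-QVI-solvable* if every greedy leaf is optimal. The *gap* $\Delta^k(x)$ is the difference between the two largest distinct values of $Q^k(x,\cdot)$, or $\infty$ if all actions tie. The *ratio* at timestep $t$ is
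$$\kappa_t=\max\Big\{1,\ \max_{x,a}\frac{Q^k(x,a)V^*(x)}{\Delta^k(x)^2}\Big\},$$
where $x$ ranges over the nodes at timestep $t$ that are prefixes of optimal leaves.

At each timestep, GORP averages $m$ rollouts of every $k$-sequence and commits to the first action of the best one. The effective horizon $H$ is the least value of $k+\log_Am$ for which GORP succeeds with probability at least $1/2$. GORP's sample complexity is then $T^2A^H$. The following is the result we improve.

**Theorem 2.1** ([1, Lemma 5.3 and Theorem 5.4]). *In a $k$-QVI-solvable MDP with nonnegative rewards,*
$$T^2A^H=O\big(T^2A^k\max_t\kappa_t\,\log(2TA^k)\big).$$

## 3 Related Work

The closest work is [1] and its sequel by Laidlaw, Zhu, Russell, and Dragan [2]. The sequel treats stochastic MDPs and function approximation, with bounds that depend on the smallest gap over all states and timesteps. Theorem B.5 of [1] gives a lower bound of $\Omega(T^2A^H/H)$. One rollout per sequence suffices in its instances, so it does not address the cost of rollout noise. We know of no earlier characterization in terms of the whole sequence $(\kappa_t)$.

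Backtracking where a heuristic is unreliable is an old idea. Examples include limited discrepancy search [3] and Levin tree search [4], where consulting the heuristic does not require sampling. Boczkowski et al. [5] study trees with faulty advice that cannot be improved by asking again. Among sampling-based methods, SHOT [6] divides a rollout budget recursively, and horizon splitting [7] carries a band of near-optimal prefixes forward. Gap-dependent analyses of tree search such as [8] identify a best action at the root. Rosenberg et al. [9] vary the lookahead depth by state within policy iteration.

Several of our tools are standard. We use median elimination and successive elimination [10], median-of-means estimation [11], and restarts with growing budgets [12]. The bandit instance at each vertex of our lower bounds is that of Mannor and Tsitsiklis [13]. The necessity of a $\log T$ factor parallels lower bounds for computing with noisy queries [14]. The new parts are the recursion as a characterization of sample complexity, the analysis of the adaptive algorithms, and the composition of bandit instances into deterministic $k$-QVI-solvable MDPs.

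## 4 The Branching Horizon

We first define how many episodes it costs to settle a single decision. Let $\mathcal P$ be a nonempty set of optimal leaves, and call their prefixes *on target*. The *margin* at an on-target node is
$$\Gamma^k(x)=\max_{a:\ xa\text{ on target}}Q^k(x,a)-\max_{a:\ xa\text{ off target}}Q^k(x,a),$$
or $\infty$ if every child is on target. Let $\sigma^k(x)^2$ be the largest variance of the return of a $k$-sequence at $x$.

**Definition 4.1** (Cost profile). *A sequence $c_1,\dots,c_T$ is a cost profile of an MDP, with lookaheads $k_1,\dots,k_T$, if for some $\mathcal P$ every on-target node $x$ at each timestep $t$ satisfies*
$$\Gamma^{k_t}(x)>0\qquad\text{and}\qquad A^{k_t}\max\Big\{1,\frac{\sigma^{k_t}(x)^2}{\Gamma^{k_t}(x)^2}\Big\}\le c_t.$$

The definition allows rewards of either sign and a different lookahead at each timestep. Every MDP has a cost profile: let $\mathcal P$ contain all optimal leaves, and take $k_t=T-t+1$ and $c_t=A^{k_t}$. The hypotheses of Theorem 2.1 supply another.

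**Lemma 4.2.** *A $k$-QVI-solvable MDP with nonnegative rewards has cost profile $c_t=A^k\kappa_t$, with $k_t=k$.*

At timestep $t$, a learner can *resolve* the decision using about $c_t$ episodes. Alternatively, it can *branch* and solve the remaining problem $A$ times.

**Definition 4.3** (Branching horizon). *Given $c_1,\dots,c_T\ge1$, let*
$$C_{T+1}=1,\qquad C_t=\min\{c_t+C_{t+1},\ AC_{t+1}\}.\tag{1}$$
*The branching cost is $C=C_1$, and the branching horizon is $\log_AC$.*

For $G\subseteq\{1,\dots,T\}$, let $g_t$ be the number of elements of $G$ smaller than $t$. Unrolling (1) gives
$$C=\min_GF(G),\qquad F(G)=A^{|G|}+\sum_{t\notin G}A^{g_t}c_t,\tag{2}$$
and $G^*=\{t:C_t=AC_{t+1}\}$ attains the minimum. Each step of (1) adds at least one, so
$$T+1\le C\le\min\Big\{A^T,\ 1+\sum_tc_t\Big\}.\tag{3}$$

Algorithm 1 branches at the timesteps in $G^*$ and resolves the others. Its subroutine Select is a version of median elimination, given in Lemma A.1.

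> **Algorithm 1** (Branching GORP). Input: a cost profile, its lookaheads, and $\delta\in(0,1)$.
>
> 1. Let $X$ contain only the empty sequence.
> 2. For $t=1,\dots,T$:
>    - If $t\in G^*$, replace each $x\in X$ by all $A$ of its children.
>    - Otherwise, for each $x\in X$, run Select on the $k_t$-sequences at $x$ with parameters $c_t/A^{k_t}$ and $\delta/T$. Extend $x$ by the first action of the selected sequence.
> 3. Play each leaf in $X$ once and return the best.

**Theorem 4.4.** *Given a cost profile of any deterministic MDP, Algorithm 1 uses $O(C\log(2T/\delta))$ episodes and returns an optimal leaf with probability at least $1-\delta$. In particular,*
$$N=O(TC\log 2T).$$

The proofs are in the appendix. By Lemma 4.2 and (3), the hypotheses of Theorem 2.1 give $N=O(TA^k\sum_t\kappa_t\log2T)$, which already improves on that theorem. The larger gain comes from branching. Let $c_{(d+1)}$ be the $(d+1)$-th largest cost, where $0\le d<T$. Putting the $d$ most expensive timesteps in $G$ shows that
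$$\log_AC\le d+\log_Ac_{(d+1)}+\log_A(T+1).$$
Thus any $d$ timesteps can be removed from the maximum in Theorem 2.1 at the price of adding $d$ to the exponent.

### 4.1 Examples of the branching horizon

In these examples every action sequence leads to its own state.

**Dense rewards.** Suppose each action along one particular leaf pays 1, and all other rewards are 0. Then $\kappa_1=\Theta(T)$ for $k=1$, so Theorem 2.1 gives $O(T^3A\log(TA))$. However, the margins are at least 1 and the rollout variances are at most 3. Hence $c_t=3A$ is a cost profile, and Theorem 4.4 gives $O(T^2A\log2T)$.

**Four corridors.** Let $A=2$ and $T\ge3$. The first two actions choose a corridor. Each timestep $t\ge3$ pays 1 if $a_3=\dots=a_t=1$. The all-ones leaf also receives a final bonus of $T$, so every other leaf earns less than half the optimal return.

This MDP is 1-QVI-solvable, with a unique greedy leaf. For $t\ge3$, the optimal action has $Q^1=\Delta^1\ge1$ and $V^*\le2T$, so $\kappa_t\le2T$. Therefore $C\le F(\{1,2\})\le16T^2$, and
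$$N=O(T^3\log T).$$

Now consider GORP with ties broken uniformly. Without the bonus, it would choose a uniformly random corridor. It sees the bonus in its first two iterations with probability at most $m2^{k-T}+m2^{k+1-T}$. Its success probability is therefore at most $1/4+3m2^{k-T}$, which forces
$$H\ge T-4.$$

**Comparison to other bounds.** In the corridor example, the exact effective horizon is almost $T$, while the branching horizon is $O(\log T)$. The other bounds considered in [1] are also exponential there. The number of states and the covering length are $\Omega(2^T)$, and the effective planning window is $T$.

### 4.2 Unknown costs

Algorithm 1 is told which decisions are expensive. Our next result replaces this information with two numbers, $k$ and $J^*$. It also charges less for $k$-sequences that are far from the best.

With $W=\max_aQ^k(x,a)$, define
$$\tilde c(x)=\sum_{y}\frac{W\,V^*(x)}{\max\{\Delta^k(x),\,W-Q(x,y)\}^2},$$
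where the sum is over the $k$-sequences at $x$. Let $\tilde c_t$ be the maximum of $\max\{1,\tilde c(x)\}$ over greedy nodes $x$ at timestep $t$. Let $\tilde C$ be the branching cost of $(\tilde c_t)$. In a $k$-QVI-solvable MDP we have $\tilde c_t\le A^k\kappa_t$, so $\tilde C$ is at most the branching cost of the profile in Lemma 4.2.

**Theorem 4.5.** *Suppose an MDP is $k$-QVI-solvable and has nonnegative rewards. Algorithms that are given $k$ and $J^*$, but no costs or gaps, achieve the following.*

*(a) If the greedy leaf is unique, $N=O(T\tilde C\log^2\tilde C)$.*

*(b) In general, for each fixed integer $h\ge1$, $N=O_h\big((TA)^{h+1}\tilde C^{1+1/h}\log(A\tilde C)\big)$.*

Ties matter because a tie between optimal actions looks like a very close decision. Branching is wasteful in the first case and useful in the second.

## 5 Lower Bounds

Could a more flexible algorithm beat the recursion, for example by sharing rollouts between timesteps or by noticing that it has left the optimal path? The next theorem limits the gain to logarithmic factors, for each profile separately. In this section the exploration policy is uniform, and algorithms may know all the stated parameters.

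**Theorem 5.1.** *There is an absolute constant $K$ with the following property. Fix $A\ge2$, $T\ge1$, and any $\bar\kappa_1,\dots,\bar\kappa_T\ge K$. Let $C$ be the branching cost of $c_t=A\bar\kappa_t$. For every algorithm there is a 1-QVI-solvable MDP, with nonnegative rewards and $\kappa_t\le\bar\kappa_t$ for all $t$, on which*
$$N\ge T\Big(\frac{C}{K\log^4C}-1\Big).$$

Since $T\le C$, Theorems 4.4 and 5.1 determine the minimax number of episodes up to powers of $\log C$. For constant profiles we can remove this slack and allow general $k$.

**Theorem 5.2.** *There is an absolute constant $K$ with the following property. Let $A\ge2$, $k\ge1$, $\kappa\ge Kk^2$, and $T\ge K\log(A^k\kappa)$. Over $k$-QVI-solvable MDPs with nonnegative rewards and $\max_t\kappa_t\le\kappa$, the minimax sample complexity is*
$$\Theta(T^2A^k\kappa\log T),$$
*with absolute implied constants.*

In the hard instances, a wrong decision leads to a subproblem that looks just like the right one. The learner cannot tell from its later progress whether it has erred, so it must make each decision with high confidence.

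## 6 Discussion

The hardest timestep can govern the cost of a learner that commits to one action at a time. It need not govern the cost of learning. Given the difficulty of each decision, that cost is described by recursion (1).

**Limitations.** Our upper bounds concern new algorithms and are not bounds on $H$, which is defined through GORP. They use determinism to compare leaves exactly. Theorem 5.1 is a minimax statement for each profile, so a particular MDP with that profile may be easier. The hard instances use geometrically decreasing rewards, and better rates may be possible when reward precision is bounded. We have not evaluated the new bounds empirically.

**Implications and future work.** Two theoretical questions remain: whether the extra cost of ties in Theorem 4.5(b) is necessary, and what the exact rate is when $\kappa\ll k^2$. Cost profiles can be computed from a tabular representation by dynamic programming. The BRIDGE dataset [1] could therefore show how often a large effective horizon is caused by only a few timesteps.

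# Appendix

## A Proofs of the upper bounds

### A.1 Proof of Lemma 4.2

Let $\mathcal P$ be the set of greedy leaves, all of which are optimal. At a greedy node $x$, the on-target actions are exactly the greedy ones, so $\Gamma^k(x)=\Delta^k(x)>0$. The return of $y$ lies in $[0,V^*(x)]$, so its variance is at most $Q(x,y)V^*(x)\le\max_aQ^k(x,a)V^*(x)$. The claim follows from the definition of $\kappa_t$. ∎

### A.2 Proof of Theorem 4.4

We first combine median elimination [10] with median-of-means estimates.

**Lemma A.1.** *There is a procedure Select that, given $n$ distributions, $m\ge1$, and $\delta\in(0,1)$, always draws $O(nm\log(2/\delta))$ samples. If all variances are at most $m\Gamma^2$ for some $\Gamma\in(0,\infty)$, then with probability at least $1-\delta$ it returns a distribution whose mean is less than $\Gamma$ below the largest mean.*

*Proof.* Run rounds $j=1,2,\dots$ until one candidate remains. Let $\eta_j=2^{-j}\delta/3$ and $\epsilon_j=(7/8)^j\Gamma/16$. In round $j$, estimate each remaining mean by the median of $\lceil8\log(1/\eta_j)\rceil$ averages, each of $\lceil1024m(8/7)^{2j}\rceil$ fresh samples. Keep the better half of the candidates, rounding up. The procedure does not need to know $\Gamma$.

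By Chebyshev's inequality, each average has error above $\epsilon_j$ with probability at most $1/4$. By Hoeffding's inequality, each median has error above $\epsilon_j$ with probability at most $\eta_j$.

The best remaining candidate is thus underestimated by more than $\epsilon_j$ with probability at most $\eta_j$. By Markov's inequality, at least half of the candidates are overestimated by more than $\epsilon_j$ with probability at most $2\eta_j$. If neither event occurs, some retained candidate has mean within $2\epsilon_j$ of the best remaining mean. Correctness follows from $\sum_j3\eta_j\le\delta$ and $\sum_j2\epsilon_j<\Gamma$.

Round $j$ has at most $4n2^{-j}$ candidates. The number of samples is therefore
$$O\Big(nm\sum_j(32/49)^j\big(j+\log(2/\delta)\big)\Big)=O(nm\log(2/\delta)).\qquad∎$$

*Proof of Theorem 4.4.* At timestep $t$ we have $|X|=A^{g_t}$, where $g_t$ refers to $G^*$. By Lemma A.1 and (2), the number of episodes is at most
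$$A^{|G^*|}+O(\log(2T/\delta))\sum_{t\notin G^*}A^{g_t}c_t=O(C\log(2T/\delta)).$$

Initially $X$ contains an on-target node, and branching preserves this. At a resolving timestep, condition on the past and fix one on-target $x\in X$. If its margin is infinite, every child is on target. Otherwise, with probability at least $1-\delta/T$, the selected sequence has mean less than $\Gamma^{k_t}(x)$ below the best. Its first action is then on target. By a union bound over timesteps, the final set contains an optimal leaf with probability at least $1-\delta$. The last step observes the return of every leaf in $X$ exactly. ∎

### A.3 Proof of Theorem 4.5

Both algorithms use a form of successive elimination, which we call a *race* at $x$ with a given *cap*. Let $Y$ be the set of $k$-sequences at $x$, and let $U$ be $J^*$ minus the rewards observed along $x$. Put
$$\ell_m=\log(8T|Y|m^2),\qquad r_m=\sqrt{U\ell_m/m}.$$
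In round $m$, play one rollout of each surviving $y$ and update its average return $\hat Q(y)$. Then discard each $y$ with
$$\sqrt{\hat Q(y)}<\max_{y'\text{ surviving}}\sqrt{\hat Q(y')}-2r_m.$$
Stop when all survivors have the same first action, or when another round would bring the number of episodes above the cap. Return the set of first actions of the survivors.

**Lemma A.2.** *Let $\phi(c)=K_1c\log(2Tc)$ for a large enough absolute constant $K_1$. At a greedy node at timestep $t$, the following all hold with probability at least $1-1/(2T)$.*

1. *Every greedy action is returned.*
2. *If the cap is at least $\phi(\tilde c_t)$, only greedy actions are returned.*
3. *If the greedy action is unique, the race uses at most $\phi(\tilde c_t)$ episodes.*

*Proof.* At a greedy node $U=V^*(x)$, so returns lie in $[0,U]$. The Chernoff–Hoeffding bound and the inequality $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$ show that, after $m$ samples,
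$$\mathbb P\Big(\big|\sqrt{\hat Q(y)}-\sqrt{Q(x,y)}\big|>r_m\Big)\le2e^{-\ell_m}.$$
The sum of these probabilities over $y$ and $m$ is at most $\pi^2/(24T)<1/(2T)$. Assume that none of these deviations occurs.

A sequence with mean $W$ is then never discarded, which proves the first claim. If all actions tie, nothing more is needed. Otherwise, let $\rho_y$ be the term for $y$ in $\tilde c(x)$. Its denominator is at most $W^2\le WU$, so $\rho_y\ge1$ and $|Y|\le\tilde c(x)$.

A sequence $y$ is discarded once $4r_m<\sqrt W-\sqrt{Q(x,y)}$. The right side is at least $(W-Q(x,y))/(2\sqrt W)$, so it suffices that
$$m>64\,\ell_m\,\frac{WU}{(W-Q(x,y))^2}.$$
Every sequence with a non-greedy first action has $W-Q(x,y)\ge\Delta^k(x)$. Let $m_y$ be the least $m$ with $m>64\rho_y\ell_m$. Up to the round in which the last such sequence is discarded, each $y\in Y$ is played at most $m_y$ times. Finally, $m_y=O(\rho_y\log(2T|Y|\rho_y))$, so $\sum_ym_y\le\phi(\tilde c_t)$. This proves the other two claims. ∎

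For the rest of this proof, $c_t$, $C_t$, $C$, $G^*$, and $g_t$ refer to the costs $(\tilde c_t)$.

**Part (a).** For a total budget $B\ge1$, let $\Lambda=2\log_2(2B)$. Define Search$(x,b)$ as follows.

- If $b<1$, do nothing.
- Otherwise, if $x$ is a leaf, play it.
- Otherwise, run a race at $x$ with cap $b/\Lambda$. If it uses $n$ episodes and returns $S$, call Search$(xa,(b-n)/|S|)$ for every $a\in S$.

By induction, Search$(x,b)$ uses at most $b$ episodes. The algorithm calls Search at the root with $b=B$ for $B=1,2,4,\dots$, and outputs the best leaf played so far.

Let $\gamma=K_1\log(2TC)$ and suppose $B\ge2\gamma\Lambda C$. With probability at least $1/2$, Lemma A.2 holds for all races along the greedy leaf. Assume it does, and let $B_t$ be the budget passed to the greedy node at timestep $t$. We claim that
$$\frac{B_t}{C_t}\ge\Big(1-\frac1\Lambda\Big)^{g_t}\frac BC\ge\gamma\Lambda.$$
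The second inequality holds because $g_t\le|G^*|\le\log_2C\le\Lambda/2$. The first holds at $t=1$. For the inductive step there are two cases.

- If $t\notin G^*$, the cap is at least $\gamma C_t\ge\gamma c_t\ge\phi(c_t)$. Only the greedy action is returned, and
$$B_{t+1}\ge B_t-\gamma c_t\ge\frac{B_t}{C_t}(C_t-c_t)=\frac{B_t}{C_t}C_{t+1}.$$
- If $t\in G^*$, the greedy action is among those returned. Then $B_{t+1}\ge(1-1/\Lambda)B_t/A$, while $C_{t+1}=C_t/A$.

Hence $B_{T+1}\ge1$, and the greedy leaf is played. Since $T\le C$, the condition on $B$ is met by a power of two of order $C\log^2C$. The earlier calls at most double the number of episodes.

**Part (b).** For an integer $r\ge1$, let $R=\lceil2A^r\log(2h)\rceil$. For $1\le j\le h$, a *level-$j$ walk* proceeds from a given node to a leaf. At each node it runs a race with cap $\phi(A^{(h-j+1)r})$ and appends a uniformly random returned action. It then plays the leaf. If $j<h$, it also launches $R$ independent level-$(j+1)$ walks from each non-leaf node that it visited. For $r=1,2,\dots$, the algorithm launches $R$ level-1 walks from the root. It outputs the best leaf played so far.

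Consider $r=\lceil h^{-1}\log_AC\rceil$. Since $|G^*|\le hr$, we can split the timesteps into at most $h$ consecutive intervals $I_1,I_2,\dots$ such that each contains exactly $r$ elements of $G^*$, except the last, which contains at most $r$. For $t\in I_j\setminus G^*$, equation (2) gives
$$c_t\le CA^{-(j-1)r}\le A^{(h-j+1)r}.$$

Suppose a level-$j$ walk starts from a greedy node at the beginning of $I_j$. By Lemma A.2, it remains greedy throughout $I_j$ with probability at least $(1-1/(2T))^TA^{-r}\ge A^{-r}/2$. At least one of $R$ such walks does so with probability at least $1-1/(2h)$. If another interval follows, that walk launches $R$ fresh walks from a greedy node at its beginning. By a union bound over intervals, a greedy leaf is played with probability at least $1/2$.

There are at most $R^jT^{j-1}$ level-$j$ walks, each using at most $2T\phi(A^{(h-j+1)r})$ episodes. The total is $O_h(T^hA^{(h+1)r}\log(2TA^r))$. Smaller values of $r$ add a constant factor. Substituting $A^r\le AC^{1/h}$ and multiplying by $T$ gives the claim. ∎

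## B Proofs of the lower bounds

We begin with a reduction. Suppose an algorithm has sample complexity at most $TE$ throughout a class of MDPs. Modify it to play its current output policy once at the start and once after each of its own episodes. On every MDP in the class, it then plays an optimal leaf within $2E+1$ episodes with probability at least $1/2$.

Call a random MDP *$q$-hard* if it lies in the class with probability at least $0.9$, and every algorithm plays an optimal leaf within $q$ episodes with probability at most $0.4$. Since $0.9/2>0.4$, the existence of a $q$-hard MDP implies
$$E>(q-1)/2.\tag{4}$$

We will also use the bound $\mathrm{kl}(\frac12,\frac12+b)=-\frac12\log(1-4b^2)\le4b^2$ for $0\le b\le1/4$.

### B.1 A search game

Fix integers $n,J\ge1$ and $0<\epsilon\le1/100$. Consider a complete $A$-ary tree of height $n$. Each internal vertex $v$ has $(A-1)J$ coins, indexed by $(a,j)$ with $a\ne0$ and $1\le j\le J$. It also has a hidden label $\theta_v$, which is either *null* or one of its coins.

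All coins at $v$ are fair, except that the coin $\theta_v$, if there is one, has heads probability $\frac12+2\epsilon$. The *marked child* of $v$ is $0$ if $\theta_v$ is null, and is $a$ if $\theta_v=(a,j)$. Following marked children from the root leads to a terminal vertex, the *treasure*.

In one *move*, a player either tosses any coin and sees the result, or names a terminal vertex and receives no feedback. Put
$$c=\frac{(A-1)J}{16\epsilon^2}.$$

**Lemma B.1.** *If $n\ge30\log c$, there is a distribution on the labels such that every randomized player with a bounded number of moves satisfies*
$$\mathbb E[\text{number of moves}]\ge L\cdot\mathbb P(\text{the treasure is named}),\qquad L=\frac{cn\log n}{64}.$$

*Proof.* Set $L_0=1$. For $i\ge1$, let $\xi_i=L_{i-1}/c$ and $\rho_i=\min\{1,\xi_i^{-1/2}\}$, and define
$$\psi_i=\frac c2\min\Big\{\log(1+\rho_i\xi_i),\ \frac{1-e^{-\xi_i}}{\rho_i}\Big\},\qquad L_i=L_{i-1}+\psi_i.$$
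Draw the labels independently. At height $i$, the label is null with probability $1/(1+\rho_i)$ and is otherwise a uniformly random coin.

Let $M_v$ count the moves made in the subtree of $v$. Let $\mathcal W_v$ be the event that the player names the terminal vertex reached from $v$ along marked children. We show by induction on the height $i$ of $v$ that
$$\mathbb E[M_v]\ge L_i\,\mathbb P(\mathcal W_v).\tag{5}$$
This is immediate for $i=0$.

For $i\ge1$, drop the subscripts on $\xi_i$ and $\rho_i$. Let $m$ count the tosses at $v$ itself, and let $S=\{a:\mathcal W_{va}\text{ occurs}\}$. Then $\mathcal W_v$ occurs exactly when $S$ contains the marked child of $v$. Applying (5) to each child gives
$$\mathbb E[M_v]\ge\mathbb E[m]+L_{i-1}\mathbb E|S|.\tag{6}$$

Let $\mathbb P_0$ and $\mathbb P_{a,j}$ be the joint laws of the transcript and all labels other than $\theta_v$, given that $\theta_v$ is null or $(a,j)$ respectively. The set $S$ is a function of these variables. With averages taken over the coins $(a,j)$, define
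$$u=\mathbb P_0(0\in S),\quad u'=\operatorname{avg}\mathbb P_{a,j}(0\in S),\quad w=\operatorname{avg}\mathbb P_{a,j}(a\in S),\quad w'=\operatorname{avg}\mathbb P_0(a\in S).$$
Then $\mathbb P(\mathcal W_v)=(u+\rho w)/(1+\rho)$. The expected number of unmarked children in $S$ is at least $(w'+\rho u')/(1+\rho)$. So (6) implies
$$\mathbb E[M_v]\ge L_{i-1}\mathbb P(\mathcal W_v)+\frac{Z}{1+\rho},\qquad Z=\mathbb E_0[m]+L_{i-1}(w'+\rho u').\tag{7}$$

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_{a,j})$ is at most $16\epsilon^2$ times the expected number of tosses of coin $(a,j)$ under $\mathbb P_0$. The average of these divergences is therefore at most $\mathbb E_0[m]/c$. For any event $\mathcal E$ and real $\lambda$, the Donsker–Varadhan inequality and $\log(1+s)\le s$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{a,j})\ge\lambda\mathbb P_0(\mathcal E)-(e^\lambda-1)\mathbb P_{a,j}(\mathcal E).$$
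Apply this with $\mathcal E=\{0\in S\}$ and $\lambda=\log(1+\rho\xi)$, and then with $\mathcal E=\{a\in S\}$ and $\lambda=-\xi$. Averaging over coins yields
$$\mathbb E_0[m]+\rho L_{i-1}u'\ge c\log(1+\rho\xi)\,u,\qquad\mathbb E_0[m]+L_{i-1}w'\ge c(1-e^{-\xi})\,w.$$
Both left sides are at most $Z$. Averaging the two inequalities gives $Z\ge\psi_i(u+\rho w)$. Together with (7), this proves (5).

It remains to bound $L_n$. If $\xi_i\le1$, then $\psi_i\ge L_{i-1}/4$. If $\xi_i\ge1$, then $\psi_i\ge\frac c4\log(1+\sqrt{\xi_i})\ge c/6$. Since $c\ge625$, we have $n\ge100$. Put $n_1=\lfloor n/3\rfloor\ge n/4$.

Because $(5/4)^{n_1}\ge c$, we have $L_{n_1}\ge c$. It follows that $L_{2n_1}\ge c(1+n_1/6)\ge cn/18$. Each of the next $n_1$ levels then adds at least $\frac c4\log(1+\sqrt{n/18})\ge\frac c{16}\log n$. Hence $L_n\ge L$. ∎

### B.2 Embedding the game in a deterministic MDP

Fix $\beta\in(0,1)$ and draw labels as in Lemma B.1. The MDP has $n$ stages. Stage $i$ starts at a vertex $v$ of depth $i-1$. Its first action $a$ is a *decision*, and its last action is a *gate*.

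- At a gate, action 0 *continues*. It pays $(1-\beta)\beta^i$ and leads to a state that records only the vertex $va$. Continuing into the treasure pays an additional *prize* of $2\beta^{n+1}$. There are no rewards after a terminal vertex is reached.
- Every other gate action *exits*. An exiting episode has an *address* $j\in\{1,\dots,J\}$, defined below. Its only further reward comes at the last timestep and equals $\beta^i$ times one entry of a binary *table* belonging to $(v,a,j)$. The last $n$ actions of the episode select the entry.

Each table has $A^n$ independent Bernoulli entries. Their mean is $\frac12+\epsilon$ if $a=0$, and is the heads probability of coin $(a,j)$ at $v$ otherwise. The tables are drawn once, so each resulting MDP is deterministic. Its transitions do not depend on the labels or the tables.

We use two layouts for the stages.

**Serial layout** ($k\ge1$). A stage consists of the decision, then $k-1$ actions forming the address, and then the gate. Here $J=A^{k-1}$, and we take any $\beta\le\epsilon/15$.

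**Overlapping layout** ($k\ge4$ and $\epsilon\le1/(100k)$). Stage $i$ has its decision at timestep $2i-1$ and its gate at timestep $2i$. The address consists of the exit action and the next $k-2$ actions. Among these, the action at timestep $2i+k-3$ is a *filter*: unless it is less than $\lfloor A/2\rfloor$, the address is void and no table payment is made. Here $J=(A-1)\lfloor A/2\rfloor A^{k-3}\ge A^{k-1}/6$, and we take $\beta=1-1/(10k)$.

In both layouts we require at least $k-1+n$ timesteps after the last gate. Lookahead from within a stage then never fixes an action that selects a table entry.

**Lemma B.2.** *(a) Any algorithm plays an optimal leaf within $q$ episodes with probability at most $q/L$, over the random MDP and the algorithm.*

*(b) If the average of every table is within $\epsilon/10$ of its mean, the MDP is $k$-QVI-solvable and $\max_t\kappa_t\le36/\epsilon^2$.*

*Proof.* Measure values in stage $i$ in units of $\beta^i$. The gate payments telescope. Any continuation that misses the treasure earns at most 1, while reaching it earns $1+\beta^{n+1-i}\in(1,1+\beta]$. So the optimal leaves are exactly those that reach the treasure.

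(a) Remove the prize. This does not change the run before the treasure is first reached. A player in the game can simulate the resulting MDP with at most one move per episode. When a table entry is first read, the player tosses the corresponding coin, or a private coin if $a=0$, and stores the result. When an episode reaches a terminal vertex, the player names it. Now apply Lemma B.1.

(b) At every prefix of an optimal leaf, we show one of two things. Either all actions tie and are optimal, or the unique optimal action leads every other in $Q^k$ by at least $\epsilon/3$. This suffices because $Q^k\le V^*\le2$. After the last gate, all actions tie.

At a vertex $v$, let $p(a)$ be the largest table average over the addresses of $(v,a)$. The marked child has $p(a)\ge\frac12$ and leads every other child in $p$ by at least $0.8\epsilon$. All table averages lie in $[\frac12-0.1\epsilon,\frac12+2.1\epsilon]$, and in particular are at most $0.53$.

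*Serial layout.* At a gate, continuing is worth at least $1-\beta\ge0.99$, while exiting is worth at most $0.53$.

At an address step, the lookahead includes the gate, so the best sequence continues. Continuing forgets the address. Hence all actions tie and are optimal.

At a decision, $Q^k$ for action $a$ equals $(1-1/A)p(a)+\zeta_a/A$, where $\zeta_a\in[1-\beta,1+\beta]$ is the mean return from continuing. The marked child leads by at least $0.4\epsilon-\beta\ge\epsilon/3$.

*Overlapping layout.* At decision $i$, the lookahead ends at timestep $2i+k-2$. It covers the whole address of stage $i$ but no later filter. So each action $a$ is worth at least $p(a)$, and a sequence that starts with $a$ and exits at gate $i$ is worth at most $p(a)$.

Consider a sequence that starts with an unmarked action and continues at gate $i$. It cannot earn the prize. It fixes at most $k/2$ gates, and each later gate is passed with probability at most $1/2$. It therefore passes at most $k/2+1\le k$ gates in expectation, each paying at most $1/(10k)$. Any table payment requires passing a uniformly random filter, so the expected table payment is at most $0.53/2$. The sequence is thus worth less than $0.4$. It follows that the marked child leads by at least $0.8\epsilon$.

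At gate $i$, exiting is worth at most $\frac12+2.1\epsilon$. If $i=n$, continuing is worth more than 1. If $i<n$, the lookahead now reaches the filter of stage $i+1$, at timestep $2i+k-1$. Continuing, exiting at the next gate, and passing that filter is worth at least
$$(1-\beta)+\beta\Big(\frac12-0.1\epsilon\Big)\ge\frac12+\frac1{20k}-0.1\epsilon\ge\frac12+4.9\epsilon.$$
So continuing leads by more than $\epsilon/3$. ∎

### B.3 Proof of Theorem 5.2

The upper bound is Theorem 4.4 with $c_t=A^k\kappa$, together with (3).

For the lower bound, let $\epsilon=6/\sqrt\kappa$ and $n=\lfloor T/6\rfloor$. Use the serial layout if $k\le3$ and the overlapping layout otherwise. In both cases $A^k\kappa/7000\le c\le A^k\kappa$. For large enough $K$, the hypotheses give
$$\epsilon\le\frac1{100k},\qquad n\ge30\log c,\qquad A^k\kappa\le A^{n/2},$$
and they leave at least $k-1+n$ timesteps after the last gate.

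There are at most $A^{n+k}$ tables. By Hoeffding's inequality, the hypothesis of Lemma B.2(b) fails with probability at most
$$2A^{n+k}\exp(-0.72A^n/\kappa)\le2A^{3n/2}\exp(-0.72A^{n/2}),$$
which is at most $0.1$ for large $K$. By Lemma B.2, the MDP is $0.4L$-hard. Since $L=\Omega(A^k\kappa T\log T)$, the result follows from (4). ∎

### B.4 Proof of Theorem 5.1

Take $K\ge360000$. Let $\Lambda=\log_2(2C)$ and $D=C/(K_2\Lambda^3)$, where $K_2$ is a large absolute constant. We construct a $q$-hard MDP with
$$q=\frac{D}{10^5\Lambda}.$$
By (4), this proves the theorem once $K$ is large enough in terms of $K_2$. We may assume $D>1$, since otherwise the claimed bound is trivial for such $K$.

Build a set $G$ by scanning $t=1,\dots,T$ and adding $t$ whenever $A^{g_t}c_t>D$. Write its elements as $t_1<t_2<\cdots$. Then
$$\bar\kappa_{t_j}>D/A^j.\tag{8}$$

Our MDPs use only some of the timesteps. At the other, *idle* timesteps, the action is ignored and there is no reward. Since $k=1$, idle timesteps have ratio 1 and do not change the ratios at other timesteps.

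**Case 1: $A^{|G|}\ge D$.** Let $g\ge1$ be least with $A^g\ge D$, and let $r=\lceil A^g/D\rceil\le A$. Only $t_1,\dots,t_g$ are active. Choose a uniformly random correct action at each of the first $g-1$ of them, and a uniformly random set of $r$ correct actions at the last. Pay 1 at $t_g$ if all $g$ actions are correct. States record only the timestep and the active actions taken.

This MDP is 1-QVI-solvable. At $t_j$ with $j<g$, the correct action has $Q^1=\Delta^1=r/A^{g-j}\ge A^j/D$, and $V^*=1$. So $\kappa_{t_j}\le D/A^j<\bar\kappa_{t_j}$ by (8). The ratio at $t_g$ is 1.

Until its first success, an algorithm sees only zero rewards. Any fixed leaf is optimal with probability $r/A^g\le2/D$. The MDP is therefore $(D/5)$-hard, and hence $q$-hard.

**Case 2: $A^{|G|}<D$.** We first find many timesteps of similar cost. By (2),
$$\sum_{t\notin G}A^{g_t}c_t\ge C-D\ge C/2,$$
and each term is at most $D$. Group these timesteps by the pair $(g_t,\lfloor\log_2c_t\rfloor)$. There are at most $\Lambda^2$ groups, so some group $I$ contributes at least $C/(2\Lambda^2)=K_2\Lambda D/2$.

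Let $g$ be the common value of $g_t$ on $I$, and let $\kappa=\min_{t\in I}\bar\kappa_t$. All of $I$ comes after $t_1,\dots,t_g$, and
$$A^{g+1}\kappa\le D,\qquad|I|\ge K_2\Lambda/2,\qquad|I|A^{g+1}\kappa\ge K_2\Lambda D/4.\tag{9}$$

Set $n=\lfloor|I|/4\rfloor$, $J=1$, $\epsilon=6/\sqrt\kappa\le1/100$, and $\beta=0.4/\sqrt D\le\epsilon/15$. The game then has $A\kappa/1152\le c\le D$. For large $K_2$, (9) gives
$$n\ge30\log c,\qquad A^n\ge D^2,\qquad A^gL\ge D.\tag{10}$$

*Construction.* The active timesteps are $t_1,\dots,t_g$ and the first $3n+1$ elements of $I$. The actions at $t_1,\dots,t_g$ choose a string $z\in\mathcal A^g$. The next active timestep is an *entrance gate*.

At this gate, action 0 pays $1-\beta$ and enters copy $z$ of the serial MDP with $k=1$, which occupies the remaining $3n$ active timesteps. The $A^g$ copies have independent labels and tables. Only one uniformly random copy, $z^*$, pays its prize.

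Any other action exits to an *entrance table* for $z$. The episode is then paid the entry selected by its last $n$ active actions. The entries are independent Bernoulli variables with mean $\frac12+b_\ell$, where $\ell$ is the length of the longest common prefix of $z$ and $z^*$, and
$$b_0=0,\qquad b_j=20\sqrt{A^j/D}\quad(1\le j\le g).$$
By (9), $b_j\le20/\sqrt{A\kappa}\le0.025$. The optimal leaves are those that reach the treasure of copy $z^*$, since all others earn at most 1.

*Membership in the class.* There are at most $2A^{g+1+n}\le DA^n$ tables. By Hoeffding's inequality and (10), all of their averages are within $\beta$ of their means except with probability at most
$$2A^{3n/2}\exp(-0.32A^{n/2}),$$
which is at most $0.1$ for large $K_2$. Assume that they are.

Lemma B.2(b) covers the timesteps inside copy $z^*$, where the ratios are at most $\kappa$. At the entrance gate, continuing is worth at least $0.99$ and exiting at most $0.53$, so the ratio is at most 19.

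At $t_j$, suppose that the earlier active actions agree with $z^*$. The correct action leads only to entrance tables with bias at least $b_j$. Every other action leads only to tables with bias $b_{j-1}$. The mean return from continuing at an entrance gate always lies in $[1-\beta,1+\beta]$. Since $b_j-b_{j-1}\ge0.29b_j$ and $\beta\le b_j/50$, the correct action leads by at least
$$\tfrac12(b_j-b_{j-1}-2\beta)-\beta\ge b_j/10.$$
The ratio is thus at most $400/b_j^2=D/A^j<\bar\kappa_{t_j}$. So the MDP is 1-QVI-solvable and has the required ratios.

*Hardness.* Remove the prize, which does not change the probability of reaching the treasure of copy $z^*$. Let $\mathbb P_{z^*}$ be the joint law of the labels and the transcript of $\lfloor q\rfloor$ episodes, given $z^*$. Let $\mathbb P_\circ$ be the corresponding law when all entrance tables are fair. This law does not depend on $z^*$.

Let $\mathcal E_z$ be the event that the treasure of copy $z$ is reached. Under $\mathbb P_\circ$, apply Lemma B.1 to each copy, using the simulation in Lemma B.2(a) and treating everything outside that copy as private randomness. Each episode makes at most one move in total, so
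$$\sum_z\mathbb P_\circ(\mathcal E_z)\le q/L.$$

Reading a new entry of entrance table $z$ contributes at most $4b_\ell^2$ to $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_{z^*})$, and no other observation contributes. For fixed $z$ and uniform $z^*$, we have $\ell=j$ with probability at most $A^{-j}$. By the chain rule,
$$\operatorname{avg}_{z^*}\mathrm{KL}(\mathbb P_\circ\|\mathbb P_{z^*})\le4q\sum_{j=1}^gA^{-j}b_j^2=\frac{1600\,gq}{D}.$$
Pinsker's inequality, Jensen's inequality, (10), and $g\le\Lambda$ now give
$$\operatorname{avg}_{z^*}\mathbb P_{z^*}(\mathcal E_{z^*})\le\frac q{A^gL}+\sqrt{\frac{800\,gq}D}\le10^{-5}+\sqrt{0.008}<0.4.$$
The MDP is therefore $q$-hard. ∎
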